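# Nearly Tight Bicriteria Bounds for Submodular Cover with Knapsack Partition Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ground set is divided into groups with separate budgets, a natural goal is to reach a target utility with the smallest overall budget. Chen, Chen and Crawford formalized this as monotone Submodular Cover with Knapsack Partition Constraints (SCKP). They reach a $1-\epsilon$ fraction of the target with about $2\log_2(1/\epsilon)$ times the optimal budget, and known continuous methods lower this ratio to $\ln(1/\epsilon)+1$. We determine the best polynomial-time ratio, in the value oracle model, to within an additive $0.06$ for every rational $\epsilon<1/e$. It is exactly $\lceil\ln(1/\epsilon)\rceil$ whenever the fractional part of $\ln(1/\epsilon)$ is at most $1-1/e$. We also find a sharp threshold. For every integer $k\ge2$, the ratio needed to approach a $1-e^{-k}$ fraction of the target is exactly
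$$k+\tfrac1{e-1}+\ln\left(1-\tfrac1e\right)=k+0.1233\ldots$$

## 1 Introduction

Data selection, summarization and influence maximization often have objectives with diminishing returns. Let $U$ be a ground set of size $n$. A function $f:2^U\to\mathbb R_{\ge0}$ is *submodular* if the gain $f(S\cup\{i\})-f(S)$ of an element $i\notin S$ never increases as $S$ grows. It is *monotone* if these gains are nonnegative. Submodular cover asks for a cheap set whose value reaches a threshold $\tau$.

Chen, Chen and Crawford [4] introduced a version, SCKP, that balances spending across groups. The ground set is partitioned into $U_1,\dots,U_N$, group $j$ receives a fixed share $p_j$ of a total budget $v$, and $v$ is minimized. An algorithm has *bicriteria ratio* $(\beta,1-\epsilon)$ if it reaches value $(1-\epsilon)\tau$ with at most $\beta$ times the optimal budget. For any $\alpha>0$, their block-greedy algorithm has $\beta=2(1+\alpha)\log_2(1/\epsilon)$ [4, Theorem 2.5 and Corollary 2.6].

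The methods of Feldman and Kuhnle [7] do better. Running continuous greedy and applying their knapsack rounding in each group gives $\beta=\ln(1/\epsilon)+1$, up to an arbitrarily small error. The additive $1$ pays for one fractional element per group. With a constant number of groups it can be avoided by guessing the expensive elements. With many groups the guessing takes exponential time.

We show how much of this additive loss is necessary. Put $\gamma=1-1/e$ and
$$\theta(\lambda)=\begin{cases}0,&0<\lambda\le\gamma,\\ \lambda/\gamma-1-\ln(\lambda/\gamma),&\gamma\le\lambda\le1,\end{cases}\qquad \theta^*=\theta(1)=\frac1{e-1}+\ln\gamma\approx0.1233 .$$
Write $L>0$ as $L=k-1+\lambda$, with $k=\lceil L\rceil$ and $\lambda\in(0,1]$, and define
$$\beta^+(L)=k+\theta(\lambda),\qquad \beta^-(L)=\max\{k,\;L+\theta^*\}.$$
Our contributions are the following, where $L=\ln(1/\epsilon)$.

1. In Section 2.1 we give a polynomial-time algorithm for SCKP with bicriteria ratio $((1+\alpha)\beta^+(L),\,1-\epsilon)$, for every fixed rational $\epsilon$ and every fixed $\alpha>0$. The value $\beta^+(L)$ is always smaller than $L+1$.
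2. In Section 2.2 we prove that, for $\epsilon<1/e$, every ratio below $\beta^-(L)$ requires $e^{\Omega(\sqrt n)}$ value queries. The two bounds coincide when $\lambda\le\gamma$ and always differ by less than $0.06$.
3. The bounds also meet at $\lambda=1$, which gives the sharp threshold $k+\theta^*$. For example, ratio $2.124$ suffices to approach $1-e^{-2}\approx0.865$ of the target, and $2.123$ does not. At ratio $2.124$, the earlier methods guarantee $0.675$.

| $\epsilon$ | [4] | via [7] | Our algorithm | Our lower bound |
|---|---|---|---|---|
| 0.1 | 6.64 | 3.30 | **3** | 3 |
| 0.05 | 8.64 | 4.00 | **3.121** | 3.119 |
| 0.01 | 13.29 | 5.61 | **5** | 5 |

*Table 1: Budget ratios for value $(1-\epsilon)\tau$, omitting factors $1+\alpha$.*

These results concern approximation quality. Our algorithm is polynomial for fixed accuracy but much slower than that of [4]. We do not treat the nonmonotone and fairness problems of that paper.

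### 1.1 Related Work

Feldman and Kuhnle [7] study bicriteria submodular maximization systematically. For monotone objectives they obtain value about $1-\epsilon$ with violation $\ln(1/\epsilon)$ for one knapsack and $\lceil\ln(1/\epsilon)\rceil$ for a matroid. Our results show that disjoint knapsacks match the matroid bound when $\lambda\le\gamma$, and are strictly harder when $k\ge2$ and $\lambda>1-\theta^*$. For coverage functions, group budgets were studied earlier by Chekuri and Kumar [3] and by Farbstein and Levin [6].

Several of our tools are borrowed. Continuous greedy and submodular pipage rounding are due to Calinescu et al. [2]. Separating large from small elements is standard for knapsacks [11], and cutting a sorted fractional solution into unit slots goes back to Shmoys and Tardos [15]. Our exponentially weighted gradients follow the non-oblivious approach of Filmus and Ward [8] and Zhang et al. [17]. We pass from a linear bound on the optimality gap to an algorithm by online learning, as in Pedramfar and Aggarwal [14] and Aggarwal and Du [1]. A different Poisson process was used for matroids by Ganz Rozenman et al. [9]. The conversion from maximization to cover follows [5, 10], and the lower bound uses the hiding technique of [13, 16].

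The new ingredients are the layered process of Section 2.1, the distributional identity that rounds it without loss (Lemma A.2), and the instance that matches its constant $\theta^*$.

## 2 Algorithms and Theoretical Analyses

Section 2.1 presents the algorithm and Section 2.2 the lower bound. The proofs are in Appendices A and B. Throughout, $f$ is nonnegative, monotone and submodular, and is given by a value oracle. Real arithmetic and draws from explicit one-dimensional distributions have unit cost. We write $x_+=\max\{x,0\}$.

### 2.1 Monotone Submodular Cover with Knapsack Partition Constraints

An instance of SCKP has nonempty groups $U_1,\dots,U_N$, additive costs $c\ge0$, shares $p_j>0$ summing to one, and a threshold $0<\tau\le f(U)$. Its optimal value is
$$v_{OPT}=\min\{v:\ \exists S\subseteq U \text{ with } f(S)\ge\tau \text{ and } c(S\cap U_j)\le p_jv\ \ \forall j\in[N]\}.$$
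In the dual problem, SMKP, the budget $v>0$ is given and $f(S)$ is maximized under the same $N$ constraints. We write $OPT$ for an optimal solution of SMKP. The *violation* of a set $S$ is $\max_j c(S\cap U_j)/(p_jv)$. We first describe an algorithm for SMKP.

**Plans.** Give $i\in U_j$ the weight $w_i=c(i)/(p_jv)$, and delete the elements of weight above $1$. Fix $\eta\in(0,1)$, and call $i$ *large* if $w_i>\eta$ and *small* otherwise.

A *core* of group $j$ is a possibly empty set $B$ of large elements of $U_j$ with $w(B)\le1$. Its *room* is $\sigma_B=1-w(B)$. Let $\mathcal B_j$ be the family of these cores, where cores of different groups count as distinct. For $B\in\mathcal B_j$, let $Z_B$ be the set of vectors $z\in[0,1]^U$ that are supported on the small elements of $U_j$ and satisfy $w\cdot z\le\sigma_B$.

A *plan* consists of a probability distribution $\mu_j$ on each $\mathcal B_j$ and a vector $z_B\in Z_B$ for each core $B$.

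**Blocks and layers.** Let $L=k-1+\lambda$ as above. We may assume $\lambda\ge\gamma$, because raising $\lambda$ to $\gamma$ does not change $\beta^+(L)$. For each group $j$, lay its cores along $[0,L]$ in order of nonincreasing room, giving $B$ an interval of length $L\mu_j(B)$. Cut $[0,L]$ into $k$ *blocks*. The first has length $\lambda$ and the others have length $1$.

Consider one block, of length $\kappa\in\{\lambda,1\}$. Let $B_1,\dots,B_m$ be the cores that occupy positive fractions $q_1,\dots,q_m$ of it. Denote their rooms by $\sigma_1\ge\dots\ge\sigma_m$ and their vectors by $z_1,\dots,z_m$. Put $\sigma_{m+1}=0$.

*Layer* $a\in[m]$ has thickness $h_a=\sigma_a-\sigma_{a+1}$, so the room of $B_u$ consists of layers $u,\dots,m$. For $a\ge u$, let $\pi_{ua}=h_a/\sigma_u$. If $\sigma_u=0$, let $\pi_{um}=1$ and $\pi_{ua}=0$ for $a<m$. In both cases
$$\sum_{a\ge u}\pi_{ua}=1,\qquad w\cdot(\pi_{ua}z_u)\le h_a. \tag{1}$$
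For $t,x\in[0,1]$ and $0\le a<m$, define
$$Q_a=\sum_{u\le a}q_u,\qquad x_a(t)=Q_a(1-t),\qquad g_a(t)=\frac1{1-x_a(t)},$$
$$\ell(x)=1+\ln(1-\gamma x),\qquad d(x)=(\kappa+\ell'(x))_+ .$$

**The layered process.** The process builds a set $A$ of large elements and a nonnegative vector $y$ on the small elements. It starts from $(\emptyset,0)$, and all blocks run independently during $t\in[0,1]$. In each block, layer $m$ starts *open* and the other layers start *closed*.

Each event has a *type* and a *target*. Events arrive according to independent Poisson processes:

- For each $u\in[m]$, *marked* events of type $u$ and target $u$ have rate $q_u$.
- For $u\le a<m$, *unmarked* events of type $u$ and target $a$ have rate $q_u(g_u(t)-1)$ if $a=u$, and rate $q_u(g_a(t)-g_{a-1}(t))$ if $a>u$.

Consequently,
$$\text{events of type $u$ with target at most $a$ have total rate } q_ug_a(t)\qquad(u\le a<m). \tag{2}$$

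An event of type $u$ and target $a$ at time $t$ opens every closed layer $b\ge a$. For each such $b$, it adds $\pi_{ub}\,\ell(x_b(t))\,z_u$ to $y$. A marked event also adds $B_u$ to $A$. In addition, every layer $a$ increases $y$ continuously, with velocity
$$D_a(t)\sum_{u\le a}q_u\pi_{ua}z_u,\qquad\text{where}\quad D_a(t)=\begin{cases}\kappa&\text{if $a$ is open},\\ d(x_a(t))&\text{if $a$ is closed}.\end{cases}$$

The *history* $\omega$ of a block records, for each layer $a<m$, the time and type of the event that opened it, or that it stayed closed. It determines the block's total contribution $y(\omega)$ to $y$. The *truncation* $\omega^{[r]}$ is obtained by declaring that all layers $a<r$ stayed closed.

The process may collect many cores, so its final state can be far over budget. Algorithm 1 keeps one core per block and closes the layers which that core occupies.

> **Algorithm 1: `round`** (input: a plan)
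> 1. Independently for each block:
>    - Sample its events.
>    - Draw $r\in[m]$ with probability $q_r$, and insert one more marked event of type $r$ at a uniform time in $[0,1]$.
>    - Truncate the resulting history at $r$ to obtain $\tilde\omega$, and keep the pair $(B_r,y(\tilde\omega))$.
> 2. Let $\tilde A$ be the union of the kept cores and $\tilde y$ the sum of the kept vectors.
> 3. In each group, apply pipage rounding to $(1-e^{-\tilde y_i})_i$. Return $\tilde A$ together with the selected elements.

Algorithm 2 learns a good plan. It uses scores $G_B\in\mathbb R$ and $V_B\in\mathbb R^U$, defined in Appendix A.3, which measure how quickly core $B$ adds value to the process. Let $K=(n+1)^{\lceil1/\eta\rceil}$, $T=\lceil(16Nn^2K/\eta)^2\rceil$ and $C=8nf(U)$, where $U$ is the ground set after deletion. If $C=0$, the instance is trivial.

> **Algorithm 2: `layered-bi`** (input: an instance of SMKP, $L$, $\eta$)
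> 1. Start from any plan.
> 2. Repeat $T$ times:
>    - Store the current plan, and compute estimates $\hat G_B,\hat V_B$ of its scores.
>    - Take a projected gradient ascent step of size $1/(C\sqrt T)$ on each $\mu_j$ in direction $(\hat G_B)_{B\in\mathcal B_j}$, and on each $z_B$ in direction $\hat V_B$.
> 3. Return the output of `round` on a uniformly random stored plan.

**Theorem 2.1.** *For every $L>0$ and $\eta\in(0,1)$, `layered-bi` runs in time $\lceil L\rceil^{O(1)}(n+1)^{O(1/\eta)}$ and returns a set $S$ with*
$$\mathbb E f(S)\ge(1-e^{-L}-\eta)f(OPT),\qquad c(S\cap U_j)\le(\beta^+(L)+\eta)\,p_jv\quad\forall j\in[N].$$
*The cost bounds hold in every execution.*

#### 2.1.1 Converting Theorem for SCKP

Running `layered-bi` on $\min\{f,\tau\}$ with increasing guesses of the budget gives our guarantee for the cover problem.

**Theorem 2.2.** *Fix $\alpha>0$ and $\epsilon\in(0,1)$ such that $L=\ln(1/\epsilon)$ is not an integer, as is the case for every rational $\epsilon$. There is an algorithm for SCKP, polynomial in $n$ and $\ln(1/\delta)$, that with probability at least $1-\delta$ returns $S$ and $v_S$ satisfying*
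$$v_S\le(1+\alpha)\beta^+(L)\,v_{OPT},\qquad f(S)\ge(1-\epsilon)\tau,\qquad c(S\cap U_j)\le p_jv_S\quad\forall j\in[N].$$

### 2.2 Hardness of SMKP and SCKP

Two obstacles limit every algorithm. First, a group with violation $\beta$ holds at most $\lfloor\beta\rfloor$ elements that each cost a full budget. Second, the number of these elements is an integer, so a fractional average forces the leftover budget to vary between groups. Under diminishing returns, this variation loses value.

**Theorem 2.3.** *Fix $\beta\ge1$ and $\delta>0$. Let $L_\beta=1$ if $\beta<2$, and $L_\beta=\min\{\lfloor\beta\rfloor,\beta-\theta^*\}$ if $\beta\ge2$. Each of the following tasks needs $e^{\Omega(\sqrt n)}$ value queries for success probability $1/2$.*

1. *For SMKP, finding a set of violation at most $\beta$ and value at least $(1-e^{-L_\beta}+\delta)f(OPT)$.*
2. *For SCKP, achieving bicriteria ratio $(\beta,1-\epsilon)$, where $\epsilon<1/e$ is fixed and $\beta<\beta^-(\ln(1/\epsilon))$.*

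We have $\beta^+(L)-\beta^-(L)=\theta(\lambda)-(\lambda-1+\theta^*)_+$. Since $0\le\theta'<1$, this difference is largest at $\lambda=1-\theta^*$, where it equals $0.0598\ldots$. It vanishes for $\lambda\le\gamma$ and for $\lambda=1$. Theorems 2.1–2.3 therefore give the following.

**Corollary 2.4.**

1. *Let $\epsilon<1/e$ be rational and $L=\ln(1/\epsilon)$. The infimum of the $\beta$ for which SCKP has a polynomial-time $(\beta,1-\epsilon)$-bicriteria algorithm lies in $[\beta^-(L),\beta^+(L)]$, an interval shorter than $0.06$. It equals $\lceil L\rceil$ if the fractional part of $L$ is at most $1-1/e$.*
2. *Let $k\ge2$ be an integer. For SMKP with violation $\beta$, ratios arbitrarily close to $1-e^{-k}$ are attainable in polynomial time if $\beta>k+\theta^*$, and are not attainable if $\beta<k+\theta^*$. No $\beta<k+1$ permits a constant ratio above $1-e^{-k}$. The same holds for SCKP with budget ratio $\beta$.*

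The exact ratio for $\gamma<\lambda<1$ remains open.

## A Appendix for Section 2.1

We bound the cost of `round` in Section A.1 and its value in Section A.2. Section A.3 analyzes the growth of the process, and Sections A.4 and A.5 prove the two theorems.

For $y\ge0$, let $R(y)$ contain each element $i$ independently with probability $1-e^{-y_i}$. Define
$$F(A,y)=\mathbb E f(A\cup R(y)),\qquad \Delta(X\mid A,y)=F(A\cup X,y)-F(A,y).$$
The function $F$ is nondecreasing in both arguments. By monotonicity and submodularity, $\Delta$ is nonnegative, subadditive in $X$, and nonincreasing in $A$ and $y$. Differentiation gives $\partial F/\partial y_i=\Delta(\{i\}\mid A,y)$, so
$$\Delta(X\mid A,y)\le\langle\nabla F(A,y),\mathbf 1_X\rangle. \tag{3}$$

We also need three facts about $\ell$:
$$\frac{1-e^{-\ell(x)}}{1-x}=-\ell'(x),\qquad 0\le\ell(x)\le(e-1)(1-x),\qquad \int_0^1d(x)\,dx=\theta(\kappa). \tag{4}$$
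The first two follow from $e^{\ell(x)}=1+(e-1)(1-x)$. For the third, $\kappa+\ell'(x)=\kappa-\gamma/(1-\gamma x)$ is nonnegative exactly on $[0,1/\gamma-1/\kappa]$. Its integral over this interval is $\kappa/\gamma-1+\ln(\gamma/\kappa)$.

### A.1 The Cost of the Rounded Solution

**Lemma A.1.** *In every group, the pairs kept by `round` have total weight at most $k+\theta(\lambda)$.*

*Proof.* Fix a block and a layer $a<m$. By (1), the layer adds weight continuously at rate at most $D_a(t)Q_ah_a$, while $x_a(t)$ decreases from $Q_a$ to $0$ at rate $Q_a$.

If the layer stays closed, its weight is thus at most $h_a\int_0^{Q_a}d\le h_a\theta(\kappa)$. If it opens when $x_a(t)=x$, its weight is at most
$$h_a\Big(\int_x^{Q_a}d+\ell(x)+\kappa x\Big)=h_a\Big(\int_x^{Q_a}d+1+\int_0^x(\kappa+\ell')\Big)\le h_a(1+\theta(\kappa)).$$
Layer $m$ has weight at most $\kappa\sigma_m$. In $\tilde\omega$, the layers $a<r$ stay closed. Hence
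$$\begin{aligned}w(B_r)+w\cdot y(\tilde\omega)&\le(1-\sigma_r)+(\sigma_r-\sigma_m)+\theta(\kappa)(\sigma_1-\sigma_m)+\kappa\sigma_m\\&=1-(1-\kappa)\sigma_m+\theta(\kappa)(\sigma_1-\sigma_m).\end{aligned}$$

Let $s$ be the smallest room in the group's first block. Since the cores are sorted, the ranges $[\sigma_m,\sigma_1]$ of the other blocks lie in $[0,s]$ and have disjoint interiors. The total weight is therefore at most
$$k-(1-\lambda)s+\theta(\lambda)(1-s)+\theta(1)s\le k+\theta(\lambda),$$
where we used $\theta(1)-\theta(\lambda)\le1-\lambda$. ∎

### A.2 The Value of the Rounded Solution

The rates $g_a$ are chosen so that insertion and truncation cancel in distribution.

**Lemma A.2.** *In each block, $\tilde\omega$ has the same distribution as the history $\omega$ of the unmodified process.*

*Proof.* The *level* of a history is the smallest index of an open layer. The level of $\tilde\omega$ is always $r$. By (2), for $0\le a<m$ the probability that no event with target at most $a$ occurs after time $t$ is
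$$\exp\Big(-\int_t^1Q_ag_a(s)\,ds\Big)=1-Q_a(1-t)=\frac1{g_a(t)}. \tag{5}$$
There is only one history of level $m$. By (5) with $t=0$, it has probability $1-Q_{m-1}=q_m$ under $\omega$, as it does under $\tilde\omega$.

Now fix $a<m$. A history of level $a$ is determined by the time $t$ and type $u\le a$ of the event that opens layer $a$, together with the partial history $H$ before $t$. Let $P_t(dH)$ be the law of the partial history of the unmodified process, restricted to the event that layer $a$ is still closed. For each $u$, we compute both densities with respect to $P_t(dH)\,dt$.

For $\omega$, the event at time $t$ must have target exactly $a$, and no later event may have a smaller target. By (2) and (5), the density is
$$\frac{q_u\big(g_a(t)-\mathbf 1[u<a]\,g_{a-1}(t)\big)}{g_{a-1}(t)}.$$

For $\tilde\omega$ we need $r=a$, and there are two cases.

- Layer $a$ is opened by an original event, and the inserted event comes later. The original event may have any target at most $a$, since truncation erases the difference.
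- Layer $a$ is opened by the inserted event, which forces $u=a$.

The density is therefore
$$q_ug_a(t)\cdot q_a(1-t)+\mathbf 1[u=a]\,q_a .$$
The two densities agree, because $g_a(t)/g_{a-1}(t)=1+g_a(t)q_a(1-t)$. ∎

Let $(A_t,y_t)$ be the state of the whole process at time $t$, and put $\Phi(t)=\mathbb EF(A_t,y_t)$.

**Lemma A.3.** *For every plan, `round` returns a set $S$ with violation at most $k+\theta(\lambda)+\eta$ and $\mathbb Ef(S)\ge\Phi(1)$.*

*Proof.* We replace the final contribution of each block by its kept pair, one block at a time. The blocks are independent, so we may condition on the current contribution $(A',y')$ of all other blocks.

Let $A$ be the union of the cores collected by the present block, and let $\omega$ be its history. Since $d\le\kappa$ and $\ell\ge0$, we have $y(\omega^{[u]})\le y(\omega)$ for all $u$. The properties of $\Delta$ give
$$F(A'\cup A,\,y'+y(\omega))\le F(A',\,y'+y(\omega))+\sum_{(u,t)}\Delta\big(B_u\mid A',\,y'+y(\omega^{[u]})\big), \tag{6}$$
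where the sum is over the types and times of the block's marked events.

The Mecke equation [12, Theorem 4.1] states that a Poisson process $\Pi$ with intensity measure $\nu$ satisfies
$$\mathbb E\sum_{x\in\Pi}\varphi(x,\Pi)=\int\mathbb E\,\varphi(x,\Pi\cup\{x\})\,\nu(dx)$$
for every nonnegative measurable $\varphi$. The intensity measure of the marked events has total mass one, and it is exactly the law of the inserted event. So the sum in (6) has expectation $\mathbb E\,\Delta(B_r\mid A',y'+y(\tilde\omega))$.

By Lemma A.2, the first term on the right of (6) has expectation $\mathbb EF(A',y'+y(\tilde\omega))$. The whole right side thus has expectation $\mathbb EF(A'\cup B_r,\,y'+y(\tilde\omega))$, and the replacement loses nothing. After all replacements we obtain $\mathbb EF(\tilde A,\tilde y)\ge\Phi(1)$.

It remains to describe the pipage step. The value $F(\tilde A,\tilde y)$ is the multilinear extension of $f(\tilde A\cup\cdot)$ at the point with coordinates $1-e^{-\tilde y_i}\le\tilde y_i$. First round up the coordinates of weight zero. While some group has two fractional coordinates $i,i'$, move along $\pm(\mathbf 1_i/w_i-\mathbf 1_{i'}/w_{i'})$ until one becomes integral, choosing the sign at random so that the mean displacement is zero.

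Such a move preserves the group's weight. The extension is convex along this line, because its pure second derivatives vanish and its mixed ones are nonpositive. Hence the expected value does not decrease.

Finally, round up the at most one fractional coordinate left in each group. It belongs to a small element, so this adds weight at most $\eta$. Lemma A.1 gives the violation bound. ∎

### A.3 The Growth of the Process

Fix a time $t$, the current state $(A,y)$, a block with its current open layers, and a type $u$. Let $J$ range over the kinds of events of type $u$: the marked kind, and one unmarked kind per target. Kind $J$ has some rate $q_u\nu_J$ and moves the state to $(A_J,\,y+s_Jz_u)$, where
$$s_J=\sum_{b\text{ closed},\ b\ge\text{target}(J)}\pi_{ub}\,\ell(x_b(t)).$$
The marked kind has $\nu_J=1$ and $A_J=A\cup B_u$. The other kinds have $A_J=A$. With $\bar D_u=\sum_{a\ge u}\pi_{ua}D_a(t)$, define
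$$G_u=\sum_J\nu_J\big[F(A_J,y+s_Jz_u)-F(A,y)\big]+\bar D_u\langle\nabla F(A,y),z_u\rangle,$$
$$V_u=\sum_J\nu_J\int_0^{s_J}e^{s-s_J}\,\nabla F(A_J,y+sz_u)\,ds+\bar D_u\nabla F(A,y).$$
Thus $q_uG_u$ is the expected rate at which type $u$ of this block increases $F$.

**Lemma A.4.** *For every $O\subseteq U$, we have $\;G_u+\langle V_u,\mathbf 1_O-z_u\rangle\ge\kappa\,\Delta(B_u\cup O\mid A,y)$.*

*Proof.* Fix $J$ and let $\phi(s)=F(A_J,y+sz_u)$. By (3) and monotonicity,
$$\phi(s)+\phi'(s)+\langle\nabla F(A_J,y+sz_u),\mathbf 1_O-z_u\rangle\ge F(A_J\cup O,y).$$
Multiplying by $e^{s-s_J}$ and integrating over $[0,s_J]$ gives
$$\phi(s_J)-\phi(0)+\Big\langle\int_0^{s_J}e^{s-s_J}\nabla F(A_J,y+sz_u)\,ds,\ \mathbf 1_O-z_u\Big\rangle\ge(1-e^{-s_J})\,\Delta(O\mid A_J,y).$$
Sum these inequalities with weights $\nu_J$, and apply (3) to the terms containing $\bar D_u$. The marked kind additionally contributes $\phi(0)-F(A,y)=\Delta(B_u\mid A,y)$. Since $A$ and every $A_J$ are contained in $A\cup B_u$, we obtain
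$$G_u+\langle V_u,\mathbf 1_O-z_u\rangle\ge\Delta(B_u\mid A,y)+W\,\Delta(O\mid A\cup B_u,y),$$
where $W=\sum_J\nu_J(1-e^{-s_J})+\bar D_u$. As $\kappa\le1$, it suffices to show $W\ge\kappa$.

The function $1-e^{-s}$ is concave and vanishes at $0$. Jensen's inequality with the weights $\pi_{ub}$, followed by (2) and (4), gives
$$\sum_J\nu_J(1-e^{-s_J})\ge\sum_{b\ge u\text{ closed}}\pi_{ub}\,g_b(t)\big(1-e^{-\ell(x_b(t))}\big)=-\sum_{b\ge u\text{ closed}}\pi_{ub}\,\ell'(x_b(t)).$$
A closed layer $b$ has $D_b(t)-\ell'(x_b(t))\ge\kappa$, and an open layer has $D_b(t)=\kappa$. Hence $W\ge\kappa\sum_{b\ge u}\pi_{ub}=\kappa$. ∎

We can now define the scores of a core $B\in\mathcal B_j$. If $\mu_j(B)>0$, let
$$(G_B,V_B)=\frac1{L\mu_j(B)}\sum q_u\,(G_u,V_u),$$
where the sum is over the blocks in which $B$ appears and $u$ is its index in each. Over the same blocks, $\sum\kappa q_u=L\mu_j(B)$. If $\mu_j(B)=0$, let $V_B=\nabla F(A,y)$ and $G_B=\Delta(B\mid A,y)+\langle V_B,z_B\rangle$.

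Lemma A.4 in the first case, and (3) in the second, give
$$G_B+\langle V_B,\mathbf 1_O-z_B\rangle\ge\Delta(B\cup O\mid A,y). \tag{7}$$
For a fixed plan, all rates are bounded. So $\Phi$ is absolutely continuous, and adding the contributions of all blocks and types gives, for almost every $t$,
$$\Phi'(t)=L\sum_j\sum_{B\in\mathcal B_j}\mu_j(B)\,\mathbb E\,G_B. \tag{8}$$

Draw $t\in[0,1]$ with density $Le^{L(t-1)}/(1-e^{-L})$. Let $\bar G_B$ and $\bar V_B$ be the expectations of $G_B$ and $V_B$ over $t$ and the process. Split $OPT\cap U_j$ into its large part $B_j^*\in\mathcal B_j$ and its small part $O_j$, so that $\mathbf 1_{O_j}\in Z_{B_j^*}$.

**Lemma A.5.** *Every plan satisfies*
$$f(OPT)-\frac{\Phi(1)}{1-e^{-L}}\le\sum_j\Big[\bar G_{B_j^*}-\sum_{B\in\mathcal B_j}\mu_j(B)\bar G_B\Big]+\sum_j\big\langle\bar V_{B_j^*},\ \mathbf 1_{O_j}-z_{B_j^*}\big\rangle .$$

*Proof.* Subadditivity and monotonicity give $\sum_j\Delta(B_j^*\cup O_j\mid A,y)\ge f(OPT)-F(A,y)$. By (7) and (8), the right side of the lemma is therefore at least $f(OPT)-\mathbb E_t[\Phi(t)+\Phi'(t)/L]$. Finally,
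$$\mathbb E_t\big[\Phi(t)+\Phi'(t)/L\big]=\frac{\int_0^1\big(e^{L(t-1)}\Phi(t)\big)'\,dt}{1-e^{-L}}=\frac{\Phi(1)-e^{-L}\Phi(0)}{1-e^{-L}}\le\frac{\Phi(1)}{1-e^{-L}}.\qquad∎$$

### A.4 Proof of Theorem 2.1

**The estimates.** Draw $t$ as above and simulate the process up to time $t$. In $G_u$, write
$$F(A_J,y+s_Jz_u)-F(A,y)=\big[F(A_J,y)-F(A,y)\big]+\int_0^{s_J}\langle\nabla F(A_J,y+sz_u),z_u\rangle\,ds .$$
The bracket vanishes unless $J$ is marked. Replace each integral in $G_u$ and $V_u$ by $s_J$ times its integrand at a uniform point. Then replace each remaining gradient and marginal value by its value on one sample of the random set $R(\cdot)$. This gives unbiased estimates $\hat G_B,\hat V_B$ of $\bar G_B,\bar V_B$.

Every sampled marginal value lies in $[0,f(U)]$. By (2) and (4),
$$\sum_J\nu_Js_J+\bar D_u=\sum_{b\ge u\text{ closed}}\pi_{ub}\,g_b(t)\,\ell(x_b(t))+\bar D_u\le(e-1)+1=e .$$
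So the estimates of $G_u$ and of the coordinates of $V_u$ lie in $[0,4nf(U)]$. The coefficients $q_u/(L\mu_j(B))$ sum to at most $1/\gamma<2$. Hence $\hat G_B$ and the coordinates of $\hat V_B$ lie in $[0,C]$. The same bound is immediate when $\mu_j(B)=0$.

**The guarantee.** We use the regret bound of projected gradient ascent [18]. Consider a closed convex subset of a unit cube of dimension at most $K$, and any $T$ linear rewards with coefficients in $[0,C]$. With step size $1/(C\sqrt T)$, the total reward is at most $KC\sqrt T$ below that of any fixed point.

A core has fewer than $1/\eta$ elements, so $|\mathcal B_j|\le K$, and also $n\le K$. Apply the regret bound to $\mu_j$ against the point mass on $B_j^*$, and to $z_{B_j^*}$ against $\mathbf 1_{O_j}$. The estimates are unbiased given the current plan. Thus, for a uniformly random stored plan, the right side of Lemma A.5 has expectation at most
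$$\frac{2NKC}{\sqrt T}\le\frac{\eta f(U)}{n}\le\eta f(OPT).$$
The last inequality holds because $f$ is subadditive and every remaining singleton is feasible. It follows that
$$\mathbb E\,\Phi(1)\ge(1-e^{-L})(1-\eta)f(OPT)\ge(1-e^{-L}-\eta)f(OPT).$$
Lemma A.3 now gives the value and cost bounds.

**Running time.** There are $kN$ blocks, each with $O(K^2)$ kinds of events. Only the first event of each kind can change the state, and its time has an explicit distribution. So each iteration, and the final rounding, takes time polynomial in $k$, $n$ and $K$. Finally, $T=(n+1)^{O(1/\eta)}$. ∎

### A.5 Proof of Theorem 2.2

Since $L$ is not an integer, $\beta^+$ is continuous at $L$. Choose constants $L'>L$ and $\eta\in(0,1)$ with
$$(1+\eta)(\beta^+(L')+\eta)\le(1+\alpha)\beta^+(L),\qquad e^{-L'}+2\eta\le\epsilon .$$

If the elements of cost zero reach $\tau$, return them with $v_S=0$. Otherwise, let $v_0>0$ be the largest ratio $c(i)/p_j$ over all groups $j$ and all elements $i\in U_j$ of an optimal cover. Then $v_0\le v_{OPT}\le nv_0$. Hence one of the guesses
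$$(1+\eta)^s\,c(i)/p_j\qquad\big(j\in[N],\ i\in U_j,\ c(i)>0,\ s=0,\dots,\lceil\log_{1+\eta}n\rceil\big)$$
lies in $[v_{OPT},(1+\eta)v_{OPT}]$.

Scan the guesses $v$ in increasing order. For each, run `layered-bi` independently $\lceil\ln(1/\delta)/\eta\rceil$ times, with parameters $L'$ and $\eta$, on the monotone submodular function $f_\tau=\min\{f,\tau\}$. Return the first set with value at least $(1-\epsilon)\tau$, together with $v_S=(\beta^+(L')+\eta)v$.

If $v\ge v_{OPT}$, the optimal value of $f_\tau$ is $\tau$, so $\mathbb E[\tau-f_\tau(S)]\le(\epsilon-\eta)\tau$. By Markov's inequality, one run fails with probability at most $1-\eta/\epsilon\le1-\eta$. With probability at least $1-\delta$, the scan therefore stops at some $v\le(1+\eta)v_{OPT}$. The three claimed bounds follow. ∎

## B Appendix for Section 2.2

We first construct a function that hides a subset, and then combine copies of it to prove Theorem 2.3.

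### B.1 Hiding a Subset

Fix $\xi\in(0,1/4)$ and let $\zeta=1-\xi$. For a vector $x$, let $\bar x_H$ denote the average of its coordinates in $H$.

**Lemma B.1.** *Let $H\subset I$ be finite sets with $|H|=\rho|I|$, where $0<\rho\le1/2$. There is a continuously differentiable function $\Psi_H:[0,1]^I\to[0,1]$ such that:*

1. *$\Psi_H$ is nondecreasing and its gradient is nonincreasing;*
2. *$\Psi_H(x)\ge\bar x_H-2\xi$;*
3. *if $\bar x_H\le\bar x_I+\xi^2/2$, then $\Psi_H(x)=1-(1-\zeta\bar x_I)^{1/\rho}$.*

*Proof.* For $X,Y\in(0,1]$, define
$$\Gamma(X,Y)=\begin{cases}(\rho X+(1-\rho)Y)^{1/\rho},&X\ge\zeta Y,\\ \big((1-\rho\xi)Y\big)^{1/\rho-1}\big(X+(1-\rho)\xi Y\big),&X\le\zeta Y.\end{cases}$$
On the line $X=\zeta Y$, the two formulas have the same value and the same derivative in $X$, and hence the same gradient. Since $1/\rho\ge2$, all first and second partial derivatives of both formulas are nonnegative. So $\Gamma$ and $\nabla\Gamma$ are nondecreasing, and $0\le\Gamma\le\Gamma(1,1)=1$.

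Let $\Psi_H(x)=1-\Gamma(X,Y)$, where $X=1-\zeta\bar x_H$ and $Y=1-\zeta\bar x_{I\setminus H}$. Property 1 is immediate. Property 2 follows from $\Gamma(X,Y)\le\Gamma(X,1)\le X+\xi$.

Under the hypothesis of property 3, we have $\bar x_H-\bar x_{I\setminus H}=(\bar x_H-\bar x_I)/(1-\rho)\le\xi^2$. As $Y\ge\xi$, this gives
$$X-\zeta Y=\xi Y-\zeta(\bar x_H-\bar x_{I\setminus H})\ge0 .$$
So the first formula applies, which proves property 3. ∎

### B.2 Proof of Theorem 2.3

**The instance.** Write $\beta=k+\vartheta$ with $k=\lfloor\beta\rfloor$. We will choose constants $\chi\in[0,1]$, a rational $\rho\in(0,1/2)$, and an integer $M>\beta$. Let $N$ be large, with $\rho N$ an integer.

Set $p_j=1/N$ and $v=N$, so that each group has budget $1$. Each group contains $M$ *heavy* elements of cost $1$ and $MN$ *light* elements of cost $1/N$. Thus $n=\Theta(N^2)$. Choose the following uniformly at random:

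- a set $H$ of $\rho N$ groups;
- in every group $j$, a set $O_j$ of $N$ light elements;
- a set $P$ consisting of one heavy element from each group outside $H$.

Apply Lemma B.1 to $O_j$ within the light elements of $U_j$, to $P$ within all heavy elements, and to $H$ within $[N]$. The three densities are $1/M$, $(1-\rho)/M$ and $\rho$. Restricting $\mathbf 1_S$ to the relevant elements, define
$$\phi_j(S)=\Psi_{O_j}(\mathbf 1_S),\qquad f(S)=\chi\,\Psi_H\big(\phi_1(S),\dots,\phi_N(S)\big)+(1-\chi)\,\Psi_P(\mathbf 1_S).$$

By property 1, each $\phi_j$ and the second term of $f$ are monotone submodular. So is the first term. Indeed, suppose a light element raises $\phi_j$ by $\Delta_j$. It then raises $\Psi_H$ by $\int_0^{\Delta_j}\partial_j\Psi_H(\phi(S)+s\mathbf 1_j)\,ds$. Both $\Delta_j$ and the nonnegative integrand are nonincreasing in $S$.

The set $P\cup\bigcup_{j\in H}O_j$ is feasible, and by property 2 its value is at least $1-4\xi$.

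**Queries do not reveal the hidden sets.** For a set $S$, let $T_j$ be the cost of its light elements in group $j$, and let $b_j$ be the number of its heavy elements there. Let $\bar b$ be the average of the $b_j$. Define
$$\tilde\phi_j(S)=1-\Big(1-\frac{\zeta T_j}M\Big)^M,$$
$$\tilde f(S)=1-\chi\Big(1-\frac\zeta N\sum_j\tilde\phi_j(S)\Big)^{1/\rho}-(1-\chi)\Big(1-\frac{\zeta\bar b}M\Big)^{M/(1-\rho)} .$$
These functions do not depend on the hidden sets.

We claim that every fixed $S$ has $f(S)=\tilde f(S)$ except with probability $e^{-\Omega(N)}$. We use Hoeffding's inequality: the average of $s$ values in $[0,1]$, drawn independently or without replacement, exceeds its mean by $a$ with probability at most $e^{-2sa^2}$. There are three applications, each failing with probability $e^{-\Omega(N)}$.

- Applied to each $O_j$, it gives the hypothesis of property 3, so $\phi_j(S)=\tilde\phi_j(S)$ for all $j$.
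- Applied to $H$, it gives that hypothesis for $\Psi_H$ at the fixed vector $(\tilde\phi_j(S))_j$.
- For $\Psi_P$, apply it first to the average of $b_j/M$ over $j\notin H$, and then, given $H$, to the independent choices forming $P$. Deviation $\xi^2/4$ in each step gives the hypothesis.

A union bound proves the claim.

Now fix the random coins of an algorithm that makes at most $e^{c_0N}$ queries, where $c_0>0$ is a small constant, and run it on $\tilde f$. Take a union bound over its queries and its output. With probability $1-o(1)$, it behaves identically on $f$ and outputs a set $S$ with $f(S)=\tilde f(S)$.

**Bounding $\tilde f$.** Let $S$ have violation at most $\beta$. Then $k-b_j$ is a nonnegative integer and $T_j\le\vartheta+k-b_j$. Every integer $s\ge0$ satisfies $e^{-s}\ge1-\gamma s$. With $q=k-\bar b\in[0,k]$, this gives
$$\frac1N\sum_je^{-T_j}\ge e^{-\vartheta}(1-\gamma q)_+ .$$
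Replacing $\zeta$ by $1$ can only increase $\tilde f$. Also, $(1-s/M)^M\to e^{-s}$ uniformly on $[0,\beta]$ as $M\to\infty$. Hence $1-\tilde f(S)\ge E(q)-o_M(1)$, where
$$E(q)=\chi\big(e^{-\vartheta}(1-\gamma q)_+\big)^{1/\rho}+(1-\chi)\,e^{-(k-q)/(1-\rho)} .$$
We now choose $\chi$ and $\rho$ so that $E\ge e^{-L_\beta}-\delta/4$ on $[0,k]$.

*Case 1: $L_\beta=k$.* Take $\chi=0$ and $\rho$ small. Then $E(q)\ge e^{-k/(1-\rho)}$, which suffices.

*Case 2: $k\ge2$ and $\vartheta<\theta^*$, so that $L_\beta=k+\vartheta-\theta^*$.* Let $q^*=1/(e-1)$. Then $1-\gamma q^*=\gamma$ and $\theta^*=q^*+\ln\gamma$. Take
$$\rho=\frac{\vartheta-\ln\gamma}{L_\beta},\qquad\text{so that}\qquad(1-\rho)L_\beta=k-q^* .$$
The numerator is positive and less than $q^*<0.6$, while $L_\beta>1.8$. So $0<\rho<1/2$.

The two functions averaged in $E$ are convex, and both equal $e^{-L_\beta}$ at $q^*$. There the first has negative derivative and the second has positive derivative. Choose $\chi\in(0,1)$ with $E'(q^*)=0$. By convexity, $E\ge e^{-L_\beta}$ on $[0,k]$. Finally, move $\rho$ to a nearby rational, which changes $E$ by at most $\delta/4$ on this interval.

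**Conclusion.** Choose $M$ so large that $\tilde f(S)\le1-e^{-L_\beta}+\delta/2$ for every $S$ of violation at most $\beta$. Choose $\xi$ so small that this bound is less than $(1-e^{-L_\beta}+\delta)(1-4\xi)$. Since $f(OPT)\ge1-4\xi$ and $N=\Theta(\sqrt n)$, part 1 follows.

For part 2, let $L=\ln(1/\epsilon)>1$ and $\beta<\beta^-(L)$. If $\beta<\lceil L\rceil$, then $L_\beta\le\lfloor\beta\rfloor<L$. Otherwise $\beta\ge2$ and $L_\beta\le\beta-\theta^*<L$. In both cases $\delta=e^{-L_\beta}-\epsilon$ is positive.

Use the instance above with this $\delta$ and with $\tau=1-4\xi$, so that $v_{OPT}\le N$. A $(\beta,1-\epsilon)$-bicriteria solution has violation at most $\beta$ with respect to $v=N$. Its value is at least $(1-e^{-L_\beta}+\delta)(1-4\xi)$. We have shown that finding such a set needs $e^{\Omega(\sqrt n)}$ queries. ∎
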